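# Finite-Time Bounds for Ranking-Based Optimization: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the algorithms RankOpt and AdaRankOpt, proposed by Malherbe and Vayatis for maximizing an unknown function over a compact convex subset of $\mathbb R^d$. The convergence rate of their main algorithm, AdaRankOpt, was obtained through a stopping time analysis based on Rademacher averages. We show that it follows directly from the intermediate value theorem and the probability that uniform points miss a set. The same argument gives the upper bound for RankOpt, and a count of records gives the lower bound. All three theorems are recovered with their original constants. As a byproduct, the exponent of the upper bounds improves from $1/(d(1+\alpha)^2)$ to $1/(d(1+\alpha))$, where $\alpha$ measures the irregularity of the level sets. The adaptive bound needs no complexity assumption, and a version of the lower bound needs no regularity of the level sets.

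## 1. Introduction

Many optimization methods use the objective function only through comparisons of its values. Malherbe and Vayatis (2016) proposed to learn these comparisons during the search and to discard the points that cannot improve on the best evaluation. Their algorithm RankOpt is given a class containing the true ranking rule, while AdaRankOpt selects such a class from the data. They proved three theorems on the distance from the output to the maximizer: an upper and a lower bound for RankOpt and, as the final result of their analysis, an upper bound for AdaRankOpt.

The proof of this last theorem bounds the time needed to identify the correct class and then repeats the analysis of RankOpt on the remaining evaluations. We observe that neither step is needed. The output is at least as good as every exploration point, and the exploration points alone give the stated bound. One short lemma therefore proves the theorem. We also show that both theorems on RankOpt follow from the fact that it never rejects a record of its sequence of proposals.

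Section 2 gives the framework and the lemma. Section 3 treats RankOpt. Section 4 contains the main theorem and a comparison with earlier proofs. The proofs are in the appendices, and that of the main theorem consists of Appendices A and C only.

## 2. Framework and regularity of the level sets

### 2.1 Setup and notations

**Setup.** Throughout, $\mathcal X\subset\mathbb R^d$ is compact and convex with non-empty interior, and $f:\mathcal X\to\mathbb R$ is the function to be maximized. An algorithm evaluates $f$ at $X_1,\dots,X_n\in\mathcal X$ and returns $X_{\hat\imath_n}$, where $\hat\imath_n\in\arg\max_{i\le n}f(X_i)$.

**Notations.** We write $\|\cdot\|$ for the Euclidean norm, $B(x,s)$ for a closed ball and $\nu$ for the uniform probability measure on $\mathcal X$. The diameter of $\mathcal X$ is $\operatorname{diam}(\mathcal X)$, and the largest radius of a ball contained in $\mathcal X$ is $\operatorname{rad}(\mathcal X)$.

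**Definition 1 (Ranking rules).** The ranking rule of $f$ is $r_f(x,x')=\operatorname{sgn}(f(x)-f(x'))$. We write $\mathcal R_\infty$ for the set of ranking rules of continuous functions on $\mathcal X$, and call its subsets ranking structures. A rule is *consistent* at time $t$ if it agrees with $r_f$ on all pairs from $X_1,\dots,X_t$.

We always assume that $r_f\in\mathcal R_\infty$, which is implied by the hypotheses of each of the three original theorems. The algorithms and the condition below depend on $f$ only through $r_f$. We may therefore take $f$ to be continuous.

### 2.2 Regularity and random sampling

The following is Condition 2 of Malherbe and Vayatis (2016), written for pairs of points.

**Condition 1 (Regular level sets).** The maximizer $x^\star$ of $f$ is unique, and there are $c_\alpha>0$ and $\alpha\ge0$ such that, for all $x,x'\in\mathcal X$,
$$
f(x)=f(x')\quad\Longrightarrow\quad\|x-x^\star\|\le\varphi(\|x'-x^\star\|),\qquad\text{where }\varphi(s)=c_\alpha s^{1/(1+\alpha)}.
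$$

The function $\varphi$ is increasing, and the choice $x'=x$ gives
$$
\|x-x^\star\|\le\varphi(\|x-x^\star\|)\qquad\text{for all }x\in\mathcal X.\tag{1}
$$
We use three constants, the last two being those of the original theorems:
$$
C_0=c_\alpha\operatorname{diam}(\mathcal X)^{\frac1{1+\alpha}},\qquad
C_1=c_\alpha^{\frac{2+\alpha}{1+\alpha}}\operatorname{diam}(\mathcal X)^{\frac1{(1+\alpha)^2}},\qquad
C_2=c_\alpha^{-(1+\alpha)(2+\alpha)}\operatorname{rad}(\mathcal X)^{(1+\alpha)^2}.
$$

The next lemma locates any point that does at least as well as a uniform sample.

**Lemma 2 (Beating a uniform sample).** *Assume Condition 1, and let $n\ge1$, $p\in(0,1]$ and $\delta\in(0,1)$. Let $Y_1,\dots,Y_n\sim\nu$ and $B_1,\dots,B_n\sim\mathrm{Bernoulli}(p)$ be mutually independent. Let $Z$ be any random point of $\mathcal X$ such that $f(Z)\ge f(Y_j)$ whenever $B_j=1$. Then, with probability at least $1-\delta$,*
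$$
\|Z-x^\star\|\le\min\Big\{C_0\,u^{\frac1{d(1+\alpha)}},\;C_1\,u^{\frac1{d(1+\alpha)^2}}\Big\},\qquad\text{where }u=\frac{\ln(1/\delta)}{pn}.
$$

## 3. Optimization with a known ranking structure

In this section, the algorithm is given a structure $\mathcal R\subseteq\mathcal R_\infty$ that contains $r_f$.

### 3.1 The RankOpt algorithm

RankOpt reads independent *proposals* $Y_1,Y_2,\dots\sim\nu$.

> 1. **Initialization.** Accept $Y_1$ as $X_1$ and evaluate $f(X_1)$.
> 2. **Iterations.** After $t<n$ evaluations, read the next proposal $Y_j$. If some consistent $r\in\mathcal R$ satisfies $r(Y_j,X_{\hat\imath_t})\ge0$, accept $Y_j$ as $X_{t+1}$ and evaluate $f(X_{t+1})$. Otherwise discard it.
> 3. **Output.** Return $X_{\hat\imath_n}$.

As in the original analysis, the acceptance test is understood to be measurable. It does not depend on $n$, so we let the algorithm run forever and regard $X_1,\dots,X_n$ as the first $n$ accepted proposals.

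### 3.2 Convergence analysis

Call $Y_j$ a *record* if $f(Y_j)\ge f(Y_i)$ for all $i<j$. The two theorems below use only the following property of the acceptance test.

**Proposition 3 (Records are accepted).** *If $r_f\in\mathcal R$, then RankOpt accepts every record. In particular, it almost surely accepts infinitely many proposals.*

The output is thus at least as good as each of $Y_1,\dots,Y_n$, and Lemma 2 applies with $p=1$.

**Theorem 4 (Upper bound).** *Assume $r_f\in\mathcal R$ and Condition 1. For all $n\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$, the output of RankOpt satisfies*
$$
\|X_{\hat\imath_n}-x^\star\|\le\min\bigg\{C_0\Big(\frac{\ln(1/\delta)}n\Big)^{\frac1{d(1+\alpha)}},\;C_1\Big(\frac{\ln(1/\delta)}n\Big)^{\frac1{d(1+\alpha)^2}}\bigg\}.
$$

The second term is the original bound. In the other direction, the algorithm spends one evaluation on each record that precedes its first proposal near $x^\star$. Counting these records gives the next result.

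**Theorem 5 (Lower bound).** *Assume $r_f\in\mathcal R$, and let $x^\star$ be any maximizer of $f$. For $n\ge1$ and $\delta\in(0,1)$, set $b=n+\sqrt{2n\ln(1/\delta)}+\ln(1/\delta)$. With probability at least $1-\delta$, the points evaluated by RankOpt satisfy*
$$
\min_{i\le n}\|X_i-x^\star\|\ge\operatorname{rad}(\mathcal X)\,e^{-b/d}.\tag{2}
$$
*Under Condition 1, this implies the original bound*
$$
\|X_{\hat\imath_n}-x^\star\|\ge C_2\,e^{-(1+\alpha)^2b/d}.\tag{3}
$$

**Remark 6 (Tightness of the exponent).** For any $d\ge2$ and $\alpha\ge0$, the exponent $1/(d(1+\alpha))$ cannot be increased under the hypotheses of Theorem 4. An example is given in Appendix B.3.

## 4. Adaptive algorithm without stopping time analysis

We now turn to the case where no structure containing $r_f$ is specified in advance.

### 4.1 The AdaRankOpt algorithm

The algorithm takes a parameter $p\in(0,1)$ and structures $\mathcal R_1\subset\mathcal R_2\subset\dots\subset\mathcal R_\infty$.

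> 1. **Initialization.** Draw $X_1\sim\nu$ and evaluate $f(X_1)$.
> 2. **Iterations.** After $t<n$ evaluations, draw an independent $B_{t+1}\sim\mathrm{Bernoulli}(p)$, choose $X_{t+1}$ as follows, and evaluate $f(X_{t+1})$.
>    - *Exploration* ($B_{t+1}=1$). Draw $X_{t+1}\sim\nu$.
>    - *Exploitation* ($B_{t+1}=0$). Take the least $k$ such that $\mathcal R_k$ contains a consistent rule. Draw $X_{t+1}$ uniformly among the points $x$ such that $r(x,X_{\hat\imath_t})\ge0$ for some consistent $r\in\mathcal R_k$.
> 3. **Output.** Return $X_{\hat\imath_n}$.

If an exploitation step is undefined, for instance because its sampling set has volume zero, any convention may be used.

### 4.2 Theoretical properties of AdaRankOpt

Besides Condition 1, the main theorem of Malherbe and Vayatis (2016) makes three assumptions:

- The index $k^\star=\min\{k:r_f\in\mathcal R_k\}$ is finite and larger than $1$.
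- The loss $\ell=\inf_{r\in\mathcal R_{k^\star-1}}\mathbb P\big(r(X,X')\ne r_f(X,X')\big)$ is positive, where $X,X'\sim\nu$ are independent.
- For some $K>0$ and every sample size $m$, the expected Rademacher average of $\mathcal R_{k^\star-1}$ is at most $\sqrt{K/m}$.

Its conclusion is inequality (5) below. From these assumptions we retain only that $r_f\in\mathcal R_\infty$, $\ell\in(0,1]$ and $K>0$.

**Theorem 7 (Upper bound for AdaRankOpt).** *Assume $r_f\in\mathcal R_\infty$ and Condition 1. For all $n\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$, the output of AdaRankOpt satisfies*
$$
\|X_{\hat\imath_n}-x^\star\|\le C_0\Big(\frac{\ln(1/\delta)}{pn}\Big)^{\frac1{d(1+\alpha)}}\tag{4}
$$
*and, for every $K>0$ and $\ell\in(0,1]$,*
$$
\|X_{\hat\imath_n}-x^\star\|\le C_1\cdot\frac{11\,(K+\ln(4/\delta))}{p\,\ell^2}\cdot\Big(\frac{\ln(2/\delta)}n\Big)^{\frac1{d(1+\alpha)^2}}.\tag{5}
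$$

**Remark 8 (Role of model selection).** The proof applies to any exploitation rule, so (5) does not measure a benefit of learning the ranking. The original proposition on the time needed to identify $k^\star$ is a separate statement, which we neither use nor reprove. It allows all evaluations after that time to be counted, rather than a fraction $p$ of them. This can improve the asymptotic constant, but the gain is not retained in (5).

### 4.3 Comparison with previous works

**The original proofs** (Malherbe and Vayatis, 2016). The original upper bound for RankOpt combines an inductive stochastic comparison with pure random search, a two-sided inclusion between level sets and balls, and a volume estimate. The bound for AdaRankOpt adds a stopping time analysis, which uses Hoeffding's inequality and the deviation bound for $U$-processes of Clémençon et al. (2008).

Lemma 2 replaces this chain and keeps three elementary ingredients found in that paper. The intermediate value theorem on a segment is used there for the inclusions. We apply it once instead of twice, which explains the better exponent. The homothety used for the volume estimate is credited there to Zabinsky and Smith (1992). The probability that all exploration points miss a set is a classical tool (see Solis and Wets, 1981), used there for the consistency of AdaRankOpt but not for its rate.

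The original lower bound uses two further inductions. One compares RankOpt with pure adaptive search, and the other compares level set volumes with products of uniform variables. A sub-gamma inequality concludes the argument. Proposition 3 and one generating function replace these steps.

**Records and adaptive search.** The independence of relative ranks used in Appendix B.2 is classical (Rényi, 1962). The link between pure adaptive search and the records of pure random search, together with the resulting Poisson count, appears in Zabinsky and Smith (1992). Baritompa et al. (1995) studied algorithms that sample from a superset of the improving region. We apply these ideas along each trajectory of the proposals of RankOpt. Stopping at the first visit to a ball, rather than to a level set, is what removes Condition 1 from (2).

**Later analyses.** Malherbe and Vayatis (2017) obtained similar bounds for Lipschitz optimization, and Serré et al. (2025) formalized the consistency criterion of that paper. We are not aware of an earlier simplification of the three theorems considered here.

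## 5. Conclusion and future work

The finite-time guarantees of AdaRankOpt and RankOpt follow from one property each: the first explores uniformly with probability $p$, and the second accepts every record. Pure random search has both properties. Explaining the practical advantage of the ranking approach will therefore require bounds on how many proposals a given ranking structure rejects.

## Appendix A. Proof of Lemma 2

Set $s=\|Z-x^\star\|$ and $R=\operatorname{diam}(\mathcal X)\,u^{1/d}$. We first show that $s\le\varphi(R)$ with probability at least $1-\delta$. If $u\ge1$, then $s\le R$, and (1) gives $s\le\varphi(s)\le\varphi(R)$.

If $u<1$, consider $A=x^\star+u^{1/d}(\mathcal X-x^\star)$. This set lies in $\mathcal X$ by convexity. It also lies in $B(x^\star,R)$ and has $\nu(A)=u$. Hence, except with probability
$$
(1-pu)^n\le e^{-pun}=\delta,
$$
some $j\le n$ has $B_j=1$ and $Y_j\in A$. For this $j$ we have $f(Y_j)\le f(Z)\le f(x^\star)$. By the intermediate value theorem, some point $x'$ of the segment $[x^\star,Y_j]$ satisfies $f(x')=f(Z)$. Since $\|x'-x^\star\|\le R$, Condition 1 gives $s\le\varphi(R)$.

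Whenever $s\le\varphi(R)$, inequality (1) also gives $s\le\varphi(s)\le\varphi(\varphi(R))$. These are the two stated bounds, because
$$
\varphi(R)=C_0\,u^{\frac1{d(1+\alpha)}}\qquad\text{and}\qquad\varphi(\varphi(R))=C_1\,u^{\frac1{d(1+\alpha)^2}}.\qquad\square
$$

## Appendix B. Analysis of the RankOpt algorithm

### B.1 Records and upper bound

**Proof of Proposition 3.** The first proposal is always accepted. When a later record $Y_j$ is read, the current best point $X_{\hat\imath_t}$ is an earlier proposal, so $r_f(Y_j,X_{\hat\imath_t})\ge0$. The rule $r_f$ belongs to $\mathcal R$ and is always consistent. Hence $Y_j$ is accepted.

For the second claim, fix $m<m'$ and choose an index uniformly among the maximizers of $f(Y_1),\dots,f(Y_{m'})$. It is the index of a record, and by symmetry it is uniform on $\{1,\dots,m'\}$. The probability that no record follows $Y_m$ is thus at most $m/m'$ for every $m'>m$, so it is zero. $\square$

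**Proof of Theorem 4.** Let $Y_j$ maximize $f$ among $Y_1,\dots,Y_n$. It is a record, so it is accepted. Since $j\le n$, it is one of $X_1,\dots,X_n$. Lemma 2 therefore applies with $p=1$ and $Z=X_{\hat\imath_n}$. $\square$

### B.2 Lower bound

**Proof of Theorem 5.** Let $A=\mathcal X\cap B(x^\star,\operatorname{rad}(\mathcal X)e^{-b/d})$ and $w=\nu(A)$. Since $\mathcal X$ contains a ball of radius $\operatorname{rad}(\mathcal X)$, we have $w\le e^{-b}$. Also $w>0$, since $A$ contains a small homothetic copy of $\mathcal X$. Let $M$ be the number of proposals preceding the first one in $A$, so that $\mathbb P(M=m)=w(1-w)^m$ for $m\ge0$.

Order the proposals by their values, breaking ties with independent uniform labels in $[0,1]$. Let $N$ count the $j\le M$ such that $Y_j$ ranks above all earlier proposals. These $N$ proposals are records, so they are all accepted before any point of $A$ is proposed. Thus, if one of $X_1,\dots,X_n$ lies in $A$, then $N<n$.

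Given $M=m$, the points $Y_1,\dots,Y_m$ are independent and uniform on $\mathcal X\setminus A$, so their $m!$ orderings are equally likely. Recording the rank of each $Y_j$ among $Y_1,\dots,Y_j$ maps these orderings bijectively onto $\prod_{j=1}^m\{1,\dots,j\}$. These ranks are therefore independent and uniform. For $z\in(0,1)$, the binomial series gives
$$
\mathbb E[z^N]=\sum_{m\ge0}w(1-w)^m\prod_{j=1}^m\frac{j-1+z}{j}=w\cdot w^{-z}\le e^{-b(1-z)}.
$$
Take $z=n/b$ and $a=\sqrt{2\ln(1/\delta)/n}$, so that $b/n=1+a+a^2/2\le e^a$. By Markov's inequality,
$$
\mathbb P(N<n)\le z^{-n}\,\mathbb E[z^N]\le(b/n)^ne^{n-b}\le e^{na+n-b}=\delta.
$$
This proves (2).

Now assume Condition 1 and set $s=\|X_{\hat\imath_n}-x^\star\|$. By (2), (1) and the monotonicity of $\varphi$,
$$
\operatorname{rad}(\mathcal X)\,e^{-b/d}\le s\le\varphi(s)\le\varphi(\varphi(s))=c_\alpha^{\frac{2+\alpha}{1+\alpha}}\,s^{\frac1{(1+\alpha)^2}}.
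$$
Comparing the two ends and solving for $s$ gives (3). $\square$

### B.3 Tightness

**Proof of Remark 6.** Take $\mathcal X=[0,1]^d$ and $\mathcal R=\mathcal R_\infty$. A continuous function can take arbitrary values at finitely many distinct points, so almost surely every proposal is accepted. Let $\beta_1=1/(1+\alpha)$, $\beta_2=2-\beta_1$ and $\beta_i=1$ for $i\ge3$. Set $f=-g$, where
$$
g(x)=\min\Big\{\max_i x_i,\ \max_i x_i^{1/\beta_i}\Big\}.
$$
Then $f$ is continuous with unique maximizer $0$. For $s\in[0,1]$, the set $\{g\le s\}$ is the union of $[0,s]^d$ and $P_s=\prod_i[0,s^{\beta_i}]$, each of volume $s^d$. If $g(x)=s$, then $s\le\|x\|\le\sqrt d\,s^{\beta_1}$. Hence Condition 1 holds with $c_\alpha=\sqrt d$.

Let $n\ge3$ and $s=n^{-1/d}$. The set $T=\{x\in P_s:x_1\ge s^{\beta_1}/2\}$ has volume $1/(2n)$. With probability at least $\frac12(1-2/n)^{n-1}$, one of the $n$ points lies in $T$ and all the others lie outside $\{g\le s\}$. That point is then the output, and its norm is at least $\frac12n^{-1/(d(1+\alpha))}$. The probability bound tends to $e^{-2}/2>0$, which rules out any larger exponent. $\square$

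## Appendix C. Analysis of the AdaRankOpt algorithm

**Proof of Theorem 7.** Draw in advance independent $Y_1,\dots,Y_n\sim\nu$ and $B_1,\dots,B_n\sim\mathrm{Bernoulli}(p)$. Run the algorithm with $X_1=Y_1$, with $B_2,\dots,B_n$ as its coins, with $X_j=Y_j$ at each exploration step, and with separate randomness for exploitation. This does not change its law.

Every $Y_j$ with $B_j=1$ is evaluated, so Lemma 2 applies to $Z=X_{\hat\imath_n}$. Its first bound is (4). With $\gamma=1/(d(1+\alpha)^2)\le1$, its second bound gives
$$
\|X_{\hat\imath_n}-x^\star\|\le C_1\,p^{-\gamma}\Big(\frac{\ln(1/\delta)}n\Big)^{\gamma}\le\frac{C_1}p\Big(\frac{\ln(2/\delta)}n\Big)^{\gamma}.
$$
Since $11(K+\ln(4/\delta))/\ell^2\ge1$, inequality (5) follows. $\square$
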